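\documentclass{llncs}

\usepackage{stmaryrd}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\floatname{algorithm}{Procedure}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\cf}[2]{\langle #1, #2 \rangle}
\newcommand{\bbox}{\overline{\Box}}
\newcommand{\bdia}{\overline{\Diamond}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\proofcase}[1]{\medskip\noindent\textbf{Case #1}:\ }

\begin{document}

\pagestyle{plain}

\title{A Short Proof of Saturation for the Modal Mu-Calculus with Backwards
Modalities over Pushdown Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Hague and Ong: for a
regular valuation, the denotation of a modal $\mu$-calculus formula with
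backwards modalities over a pushdown system can be computed directly, by
saturation, in exponential time. Correctness comes down to one elementary lemma
about fixed points on labelled trees. Forwards and backwards modalities are
handled by the same argument.
\end{abstract}

\section{Introduction}

Hague and Ong showed how to compute, by saturation, an automaton for the
denotation of a modal $\mu$-calculus formula over a pushdown system with a
regular valuation~\cite{HO11}. They then added backwards
modalities~\cite{HO10}. Their proof carries two invariants, valuation soundness
and valuation completeness, through every connective, and each backwards
modality has its own procedure and case analysis. Here we prove the extended
result from the beginning, using nothing from either paper.

We observe that the truth values above any point of the stack can be recomputed
from the truth values at that point. This \emph{cut property} is preserved by
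least and greatest fixed points. It also implies that an automaton is stable
under the saturation step exactly when all its runs are fixed points of the
formula (Lemma~\ref{lem:fix}). So the result of each recursive call is
described by an equation, and we never compare the iterates of a loop with the
approximants of a formula.

The algorithm is that of Hague and Ong in outline, with a different layout of
states. It descends from the work of Bouajjani, Esparza and Maler~\cite{BEM97}
and, for its projection step, Cachat~\cite{C02a}; see the survey~\cite{CH14}.
The idea of assuming truth values at a cut in the stack is also well known.
Burkart and Steffen~\cite{BS97} use it for forwards modalities, with a
correctness proof based on environments given by automata; theirs is the closest
semantic approach. It also underlies Walukiewicz's reduction of pushdown games
to finite games~\cite{W01}, from which Cachat~\cite{C02b} and Serre~\cite{S03}
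obtain regular winning regions. We view stacks as nodes of a tree, as do
Kupferman and Vardi~\cite{KV00} and Piterman and Vardi~\cite{PV04}, who rely on
Vardi's conversion of two-way tree automata~\cite{V98}. Our contribution is the
argument through Lemma~\ref{lem:fix}, which needs no strategies, determinacy or
automata on infinite objects. Finite parity games appear only at the end of
Section~\ref{sec:complexity}, to sharpen the exponent in the running time.

\section{Preliminaries}

A \emph{pushdown system} has a finite set $P$ of control states, a finite stack
alphabet $\Sigma$ with a bottom symbol $\bot$, and commands
$p\,a \rightarrow p'\,u$ with $|u| \leq 2$ that neither push nor pop $\bot$.
Such a command gives the steps $\cf{p}{av} \hookrightarrow \cf{p'}{uv}$. The set
of configurations is $\mathcal{C} = P \times (\Sigma\setminus\{\bot\})^*\bot$.

Formulas are built from propositions $\pi$ and variables $Z$ by
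\[
\varphi ::= \pi \mid \neg\pi \mid Z \mid \varphi\land\varphi \mid
\varphi\lor\varphi \mid \Diamond\varphi \mid \Box\varphi \mid \bdia\varphi \mid
\bbox\varphi \mid \mu Z.\varphi \mid \nu Z.\varphi \ .
\]
A valuation $V$ gives a subset of $\mathcal{C}$ to each proposition and free
variable, and the denotation $\sem{\varphi}_V \subseteq \mathcal{C}$ is defined
as usual. The modalities $\Diamond$ and $\Box$ speak of some and all successors,
and $\bdia$ and $\bbox$ of some and all predecessors. The formulas
$\mu Z.\varphi$ and $\nu Z.\varphi$ denote the least and greatest fixed points
of $S \mapsto \sem{\varphi}_{V[Z\mapsto S]}$. We write $\sigma$ for either
binder. Bound variables are named apart from each other and from free ones, and
``subformula'' means an occurrence.

We use the standard facts about a monotone map $g$ on a complete lattice. Its
least fixed point is the least $y$ with $g(y) \leq y$, depends monotonically on
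$g$, and is reached by transfinite iteration from the least element. The dual
facts hold for the greatest fixed point. Sets are ordered by inclusion, and
tuples and functions pointwise.

Fix a finite alphabet $\Gamma$. For a finite set $Q$, a \emph{$Q$-tree} is a map
$X : \Gamma^* \to 2^Q$. The children of a node $w$ are the nodes $cw$ with
$c \in \Gamma$. The \emph{subtree} $X/w$ is given by $(X/w)(u) = X(uw)$. We
identify a subset of a disjoint union with a tuple of subsets, and likewise for
trees.

An \emph{automaton} on $Q$ is a family $A = (A_c)_{c\in\Gamma}$ of monotone maps
$2^Q \to 2^Q$. Its \emph{run} from $x \subseteq Q$ is the $Q$-tree $A[x]$ with
\[
A[x](\varepsilon) = x, \qquad A[x](cw) = A_c\bigl(A[x](w)\bigr) \ .
\]
This is just notation for an alternating automaton: $A_c(x)$ is the set of
states having a $c$-transition to a subset of $x$, and if $F$ is the set of
final states, then $A[F](w)$ is the set of states that accept $w$. An automaton
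over $\Sigma$ with final states $F$ \emph{recognises}
$S \subseteq \mathcal{C}$ via $I : P \to Q$ if
$S = \{\cf{p}{w} \in \mathcal{C} \mid I(p) \in A[F](w)\}$.

A \emph{table} from $Q$ to $R$ is a family $U = (U_c)_{c\in\Gamma}$ of monotone
maps $2^Q \times 2^R \to 2^R$. It lists the transitions of new states $R$.
Adding it to $A$ gives the automaton $A \cdot U$ on $Q \uplus R$ with
\[
(A\cdot U)_c(x,s) = \bigl(A_c(x),\, U_c(x,s)\bigr) \ .
\]

\begin{theorem}[Hague and Ong]
\label{thm:main}
Take a pushdown system, a formula $\chi$ with fixed point nesting depth $m$, and
a valuation $V$ whose sets are recognised by a given $n$-state alternating
automaton $A_V$. Let $k = |P|\cdot|\Sigma|\cdot|\chi|\cdot(m+1)$.
\begin{enumerate}
\item The saturation algorithm of Section~\ref{sec:alg} terminates and yields an
      alternating automaton recognising $\sem{\chi}_V$.
\item It uses automata with $\mathcal{O}(n+k)$ states and runs in exponential
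      time. The time is $2^{\mathcal{O}((m+1)(n+k))}$ when its loops are run as
      written, and $2^{\mathcal{O}(n+k)}$ when the same finite fixed points are
      evaluated with the parity game solver of~\cite{CJKLS17}.
\end{enumerate}
\end{theorem}

\section{The Algorithm}
\label{sec:alg}

\paragraph{Configurations.}
Let $H = P \times \Sigma$ be the set of \emph{heads}, and let
$\Gamma = \Sigma \uplus \{\#\}$. We represent the configuration $\cf{p}{aw}$ by
the head $(p,a)$ at the node $w\#$. The extra letter serves only to keep
configurations away from the root. For $h = (p,a)$ and $c \in \Gamma$, define
the following subsets of $H \times \Gamma^*$, applying commands to words over
$\Gamma$:
\begin{align*}
\Next(h,c) &= \{((p',a'),u) \mid \cf{p}{ac} \hookrightarrow \cf{p'}{a'u}\} \ ,\\
\Prev(h,c) &= \{((p',a'),u) \mid \cf{p'}{a'u} \hookrightarrow \cf{p}{ac}\} \ .
\end{align*}
In both sets $|u| \leq 2$. Each side of a command has at most two stack letters,
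so a step to or from $\cf{p}{acv}$ leaves $v$ untouched. Since $\bot$ is neither
pushed nor popped, if one end of the step is a configuration followed by $\#$,
then so is the other. This gives the only fact about commands that we need.
\begin{quote}
$(\dagger)$ If $h$ at $cv$ represents a configuration, then the heads $h'$ at
the nodes $uv$, for $(h',u) \in \Next(h,c)$, represent exactly its successors.
The same holds for $\Prev$ and its predecessors.
\end{quote}

\paragraph{The initial automaton.}
An \emph{atom} is a proposition, a negated proposition or a free variable of
$\chi$. Let $A^0$, with state set $Q_0$ of size $2n$, be the disjoint union of
$A_V$ and its dual. The dual is obtained by complementing the arguments and
values of the transition maps, and the final states; its states accept the
complementary languages. Let $A^0_\#$ be the constant map whose value is the set
of final states. Then each atom $\alpha$ has a map $I_\alpha : P \to Q_0$ such
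that, for all configurations,
\begin{equation}
\label{eq:atom}
\cf{p}{w} \in \sem{\alpha}_V \iff I_\alpha(p) \in A^0[\emptyset](w\#) \ .
\end{equation}

\paragraph{States.}
Each subformula $\varphi$ receives states $Q_\varphi$ and introduces states
$R_\varphi$. We begin with $Q_\chi = Q_0$.
\begin{itemize}
\item If $\varphi$ is not a fixed point, let $\varphi_1,\dots,\varphi_r$ be its
      immediate subformulas ($0 \leq r \leq 2$). Put $Q_{\varphi_i} = Q_\varphi$
      and $R_\varphi = R_{\varphi_1} \uplus \dots \uplus R_{\varphi_r} \uplus H$.
      The last summand is the \emph{main block}.
\item If $\varphi = \sigma Z.\psi$, put $R_\varphi = R_\psi$, with the same main
      block, and $Q_\psi = Q_\varphi \uplus R_\varphi$.
\end{itemize}
Thus a $Q_\varphi$-tree $X$ consists of a $Q_0$-tree $X_0$ and one component
$X_Z$ for each binder $\sigma Z$ above $\varphi$. For an $R_\varphi$-tree $Y$,
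let $Y^\circ$ be the $H$-tree in its main block.

\paragraph{Rules.}
If $\varphi$ is not a fixed point, its \emph{rule} takes a letter $c$, a
$Q_\varphi$-tree $X$ and $R_{\varphi_i}$-trees $Y_i$, and returns the heads at
the node $c$ that should satisfy $\varphi$.
\[
\begin{array}{l@{\qquad}l}
\varphi & f^\varphi_c(X,Y_1,\dots,Y_r) \\[2pt] \hline \\[-8pt]
\text{atom } \alpha & \{(p,a) \mid I_\alpha(p) \in X_0(ac)\} \\[2pt]
\text{bound variable } Z & X_Z^\circ(c) \\[2pt]
\varphi_1 \land \varphi_2 & Y_1^\circ(c) \cap Y_2^\circ(c) \\[2pt]
\varphi_1 \lor \varphi_2 & Y_1^\circ(c) \cup Y_2^\circ(c) \\[2pt]
\Diamond\varphi_1 &
  \{h \mid h' \in Y_1^\circ(u) \text{ for some } (h',u) \in \Next(h,c)\} \\[2pt]
\Box\varphi_1 &
  \{h \mid h' \in Y_1^\circ(u) \text{ for all } (h',u) \in \Next(h,c)\}
\end{array}
\]
The rules for $\bdia$ and $\bbox$ use $\Prev$ in place of $\Next$. Every rule is
monotone and inspects only nodes of length at most two.

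\begin{algorithm}
\caption{\label{proc:sat}$\Sat(\varphi, A)$, for an automaton $A$ on $Q_\varphi$}
\begin{algorithmic}
\IF{$\varphi$ is not a fixed point}
  \STATE $U^i := \Sat(\varphi_i, A)$ for $i = 1,\dots,r$
  \STATE $U_c(x,s_1,\dots,s_r,t) :=
         \bigl(Y_1(c),\dots,Y_r(c),\, f^\varphi_c(X,Y_1,\dots,Y_r)\bigr)$
         \hfill $(*)$
  \STATE \quad for all arguments, where $X = A[x]$ and
         $(X,Y_i) = (A\cdot U^i)[x,s_i]$
\ELSIF{$\varphi = \sigma Z.\psi$}
  \STATE $U :=$ the least table if $\sigma = \mu$, the greatest if $\sigma = \nu$
  \REPEAT
    \STATE $U' := \Sat(\psi, A\cdot U)$
    \STATE $U_c(x,s) := U'_c(x,s,s)$ for all $c, x, s$ \hfill $(**)$
  \UNTIL{$U$ is unchanged}
\ENDIF
\RETURN $U$
\end{algorithmic}
\end{algorithm}

Procedure~\ref{proc:sat} computes a table from $Q_\varphi$ to $R_\varphi$.
Step $(**)$ is the projection: it merges the two copies of $R_\varphi$ in
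$Q_\psi \uplus R_\psi$.

The algorithm forms $B = A^0 \cdot \Sat(\chi, A^0)$ and outputs its restriction
to $\Sigma$, with final states $B_\#(\emptyset)$. For each $p$ it adds an
initial state $I(p)$, whose only $a$-transition leads to the state $(p,a)$ in
the main block of $R_\chi$.

\section{Termination}

\begin{lemma}[Termination]
\label{lem:term}
$\Sat(\varphi,A)$ terminates and returns a table that depends monotonically on
$A$. A $\mu$-loop returns the least fixed point of its body, and a $\nu$-loop
the greatest.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Step $(*)$ is composed of monotone operations,
since $A[x]$ and $A\cdot U$ are monotone in both arguments. The body of a loop
is, by induction, a monotone function of $A$ and $U$ whose value is a table.
Tables form a finite lattice. So the loop only adds transitions (for $\mu$) or
only removes them (for $\nu$), and stops at the stated fixed point, which is
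monotone in $A$. \qed
\end{proof}

\subsection{Complexity}
\label{sec:complexity}

We have $|R_\varphi| \leq |H|\cdot|\chi|$, and hence
$|Q_\varphi| + |R_\varphi| \leq 2n+k$. A table consists of at most
$N = |\Gamma|\cdot k\cdot 2^{2n+k}$ \emph{bits} ``$q \in U_c(x,s)$''. Each loop
makes at most $N+1$ rounds, so there are at most $|\chi|\cdot(N+1)^m$ calls.
Each does $2^{\mathcal{O}(n+k)}$ work of its own. The total is
$2^{\mathcal{O}((m+1)(n+k))}$.

The bound stated in~\cite{HO10} is $2^{\mathcal{O}(n+k)}$. For fixed $m$ we have
just obtained it. To obtain it for unbounded $m$, we quote two results about
finite systems.
\begin{itemize}
\item Evaluating a $\mu$-calculus formula of length $\ell$ and nesting depth $m$
      on a transition system with $M$ states reduces in polynomial time to a
      parity game with $\mathcal{O}(M\ell)$ vertices and $\mathcal{O}(m+1)$
      priorities (see~\cite{BW18}).
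\item A parity game with at most $K$ vertices and at most $\log_2 K$ priorities
      can be solved in time polynomial in $K$~\cite{CJKLS17}.
\end{itemize}
As $m+1 \leq k$, it suffices to express $\Sat(\chi,A^0)$ as such an evaluation
with $M\ell = 2^{\mathcal{O}(n+k)}$.

Steps $(*)$ and $(**)$ compute bits of $U$ from the tables of the immediate
subformulas and of the enclosing loops. Step $(**)$ copies bits. In $(*)$, each
bit is a conjunction or disjunction of tests $q \in D[z](u)$, where $D$ is $A$
or $A\cdot U^i$ and $|u| \leq 2$. For $|u| \leq 1$ the test is a constant or a
bit. For $u = bc$ it is, by monotonicity,
\[
\bigvee_{y}\Bigl(q \in D_b(y) \land \bigwedge_{q'\in y} q' \in D_c(z)\Bigr) \ .
\]
So each subformula has a monotone circuit of constant depth and size
$2^{\mathcal{O}(n+k)}$. Arrange it in layers, each having gates of one kind and
reading only the layer before.

Take the gates of all these circuits as states, with an edge from each gate to
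each of its inputs; a bit of a table is identified with the gate that outputs
it. Mark each layer by a proposition $L$. If $\theta$ defines the true inputs of
the layer, then $L \land \Diamond\theta$ (for or-gates) or $L \land \Box\theta$
(for and-gates) defines its true gates. For the first layer of a circuit, take
$\theta$ to be the disjunction of the formulas built for the immediate
subformulas and the variables of the enclosing loops. For $\sigma Z.\psi$,
prefix the result by $\sigma Z$. This gives a formula of length
$\mathcal{O}(|\chi|(m+1))$ and nesting depth $m$. Evaluating it by iteration
repeats Procedure~\ref{proc:sat} bit for bit, if we start each $\nu$-iteration
from its output layer, which contains the fixed point. So it defines
$\Sat(\chi,A^0)$, and part~2 of Theorem~\ref{thm:main} follows.

\section{Correctness}

We will interpret each subformula as an operator on trees, with the truth values
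at the root supplied as an argument. The first two lemmas concern operators in
general.

\begin{definition}[Cut Property]
An \emph{operator} from $Q$ to $R$ is a monotone map $\Phi$ taking a $Q$-tree
$X$ and a set $s \subseteq R$ to an $R$-tree $\Phi(X,s)$ with root label $s$. It
has the \emph{cut property} if
\[
Y = \Phi(X,s) \quad\text{implies}\quad Y/w = \Phi\bigl(X/w,\, Y(w)\bigr)
\text{ for all } w \ .
\]
Its \emph{summary} over an automaton $A$ on $Q$ is the table $\Phi^A$ given by
\[
\Phi^A_c(x,s) = \Phi(A[x],s)(c) \ .
\]
\end{definition}

\begin{lemma}[Summaries]
\label{lem:sum}
If $\Phi$ has the cut property, then
$(A\cdot\Phi^A)[x,s] = \bigl(A[x],\, \Phi(A[x],s)\bigr)$.
\end{lemma}

\begin{proof}
Let $X = A[x]$ and $Y = \Phi(X,s)$. Then $Y(\varepsilon) = s$. Since
$X/w = A[X(w)]$, we have
$Y(cw) = \Phi(X/w, Y(w))(c) = \Phi^A_c(X(w),Y(w))$. \qed
\end{proof}

\begin{lemma}[Fixed Points]
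\label{lem:fix}
Let $\Phi$ be an operator from $Q \uplus R$ to $R$ with the cut property, and
let $\Psi(X,s) = \sigma Y.\,\Phi(X,Y,s)$.
\begin{enumerate}
\item $\Psi$ is an operator with the cut property.
\item For every automaton $A$ on $Q$ we have $\Psi^A = \sigma U.\,G(U)$, where
      $U$ ranges over tables from $Q$ to $R$ and
      $G(U)_c(x,s) = \Phi^{A\cdot U}_c(x,s,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $\sigma = \mu$. For $\nu$, reverse every inequality.

\medskip\noindent
1. The map $\Psi$ is monotone, and $\Psi(X,s)$ has root label $s$ because it is
a value of $\Phi(X,\cdot,s)$. Let $Y = \Psi(X,s)$, $t = Y(w)$ and
$Y' = \Psi(X/w,t)$. Cutting $Y = \Phi(X,Y,s)$ at $w$ gives
$Y/w = \Phi(X/w,Y/w,t)$. Hence $Y' \leq Y/w$.

For the converse, let $\tilde Y$ be $Y$ with its subtree at $w$ replaced by
$Y'$, and let $E = \Phi(X,\tilde Y,s)$. From $\tilde Y \leq Y$ we get
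$E \leq Y$. In particular $E(w) \subseteq t$, so
\[
E/w = \Phi(X/w,Y',E(w)) \leq \Phi(X/w,Y',t) = Y' \ .
\]
Thus $E \leq \tilde Y$ holds both inside and outside the subtree. By leastness
$Y \leq \tilde Y$, and so $Y/w \leq Y'$.

\medskip\noindent
2. We claim that
\begin{equation}
\label{eq:stable}
G(U) = U \iff Y = \Phi(X,Y,s) \text{ for every run } (X,Y) = (A\cdot U)[x,s] \ .
\end{equation}
Given such a run, put $E = \Phi(X,Y,s)$. Both $Y$ and $E$ have root label $s$.
By the definition of a run and by Lemma~\ref{lem:sum} for $A \cdot U$,
\[
Y(cw) = U_c\bigl(X(w),Y(w)\bigr), \qquad
E(cw) = \Phi^{A\cdot U}_c\bigl(X(w),Y(w),E(w)\bigr) \ .
\]
If $G(U) = U$, then $Y(w) = E(w)$ by induction on the length of $w$. If $Y = E$
for all $x$ and $s$, then taking $w = \varepsilon$ gives $G(U) = U$. This
proves~(\ref{eq:stable}).

By part~1 and Lemma~\ref{lem:sum}, the run of $A\cdot\Psi^A$ from $(x,s)$ is
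$(X,\Psi(X,s))$, where $X = A[x]$. So $\Psi^A$ is a fixed point of $G$
by~(\ref{eq:stable}). If $U$ is any fixed point of $G$ and
$(X,Y) = (A\cdot U)[x,s]$, then $\Psi(X,s) \leq Y$ by~(\ref{eq:stable}). At the
node $c$ this reads $\Psi^A_c(x,s) \subseteq U_c(x,s)$. \qed
\end{proof}

We now define an operator $\Phi_\varphi$ from $Q_\varphi$ to $R_\varphi$ for
each subformula. For a fixed point, put
$\Phi_{\sigma Z.\psi}(X,s) = \sigma Y.\,\Phi_\psi(X,Y,s)$. Otherwise apply the
rule at every node but the root: put
$\Phi_\varphi(X,s_1,\dots,s_r,t) = (Y_1,\dots,Y_r,T)$, where
\[
Y_i = \Phi_{\varphi_i}(X,s_i), \qquad T(\varepsilon) = t, \qquad
T(cv) = f^\varphi_c(X/v,\, Y_1/v,\dots,Y_r/v) \ .
\]
An $R_\varphi$-tree $Y$ represents the set
\[
\conf(Y) = \{\cf{p}{aw} \in \mathcal{C} \mid (p,a) \in Y^\circ(w\#)\} \ .
\]
For a $Q_\varphi$-tree $X$, let $V_X$ extend $V$ by $Z \mapsto \conf(X_Z)$ for
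each binder $\sigma Z$ above $\varphi$.

\begin{lemma}[Correctness]
\label{lem:correct}
For every subformula $\varphi$:
\begin{enumerate}
\item $\Phi_\varphi$ has the cut property;
\item $\Sat(\varphi,A) = \Phi_\varphi^A$ for every automaton $A$ on $Q_\varphi$;
\item $\conf(\Phi_\varphi(X,s)) = \sem{\varphi}_{V_X}$ for all $s$ and all $X$
      with $X_0 = A^0[\emptyset]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\varphi$.

\proofcase{$\varphi$ is not a fixed point}
For~1, evaluate $\Phi_\varphi$ on $X/w$ with root labels
$Y_1(w),\dots,Y_r(w),T(w)$. By induction the first $r$ components are the
$Y_i/w$. The last therefore has label $T(cvw)$ at $cv$ and $T(w)$ at the root,
so it is $T/w$.

For~2, let $X = A[x]$. By induction and Lemma~\ref{lem:sum}, the trees $Y_i$ in
$(*)$ are the trees $\Phi_{\varphi_i}(X,s_i)$. So $(*)$ computes the label of
$\Phi_\varphi(X,s_1,\dots,s_r,t)$ at $c$.

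For~3, take a configuration $\cf{p}{aw}$ and write $w\# = cv$. The condition
$(p,a) \in T(cv)$ is the semantic clause for $\varphi$ at this configuration.
For an atom this is~(\ref{eq:atom}), and for a bound variable it is the
definition of $V_X$. For $\land$ and $\lor$ it is the induction hypothesis. For
the four modalities it is the induction hypothesis together with $(\dagger)$.

\proofcase{$\varphi = \sigma Z.\psi$}
Apply Lemma~\ref{lem:fix} to $\Phi_\psi$. Its first part gives~1. By induction
the body of the loop is $G$, so its second part and Lemma~\ref{lem:term} give~2.
For~3, the induction hypothesis says that, for all $Y$,
\[
\conf(\Phi_\psi(X,Y,s)) = \sem{\psi}_{V_X[Z \mapsto \conf(Y)]} \ .
\]
Also $\conf$ preserves all unions and intersections, including the empty ones.
It therefore maps the iteration defining $\Phi_\varphi(X,s)$, stage by stage, to
the iteration defining $\sem{\varphi}_{V_X}$. \qed
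\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Only the correctness of the output remains. By Lemmas~\ref{lem:sum}
and~\ref{lem:correct}, we have $B[\emptyset] = (A^0[\emptyset], Y)$ for a tree
$Y$ with $\conf(Y) = \sem{\chi}_V$. With final states $B_\#(\emptyset)$, the
states of $B$ accepting $w$ are those in $B[\emptyset](w\#)$. So, for a
configuration $\cf{p}{aw}$, the state $I(p)$ accepts $aw$ exactly when
$(p,a) \in Y^\circ(w\#)$, that is, when $\cf{p}{aw} \in \sem{\chi}_V$. \qed
\end{proof}

\begin{remark}
The counterparts of valuation soundness and completeness follow at once. Call
$A$ \emph{sound} for an arbitrary tree $X$ if $A_c(X(w)) \subseteq X(cw)$ for
all $c$ and $w$. Then $A[X(w)] \leq X/w$. For $Y = \Phi_\varphi(X,s)$, the cut
property gives $(\Phi^A_\varphi)_c(X(w),Y(w)) \subseteq Y(cw)$. So
$A\cdot\Sat(\varphi,A)$ is sound for $(X,Y)$. Reversing the inclusions gives
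completeness.
\end{remark}

\section{Conclusion and Future Work}

We have proved the theorem of Hague and Ong by showing that each recursive call
returns the summary of an operator with the cut property. The direction of a
modality affects only the choice between $\Next$ and $\Prev$. We have not
investigated whether the argument extends to higher-order stacks.

\end{document}
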